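# Disjoint Cycles Forced by a Nonreal Eigenvalue: A Sharp Refinement of the Karpelevich Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact spectral regions are known for several sparse families of stochastic matrices, among them the 4-cycle family of Ran and Teng. We determine how much can be gained by passing to arbitrary zero patterns with a given number of disjoint cycles. For all $n\ge3$ and $k\ge1$, we find the exact set of nonreal eigenvalues of $n\times n$ stochastic matrices whose digraph has no $k+1$ vertex-disjoint cycles. The set is unchanged if we only require that no cycle meets $k+1$ disjoint cycles. The new bound comes from a zero-freeness argument for the independence polynomial of the cycles, and it is sharp when combined with Karpelevich's theorem. In order four, among nonreal eigenvalues with positive real part, the Ran–Teng region consists of exactly those that force two disjoint cycles.

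## 1 Introduction

A nonreal eigenvalue of a stochastic matrix describes a damped oscillation of a Markov chain. Dmitriev and Dynkin [3] and Karpelevich [4] determined which oscillations are possible with $n$ states. Recent work also prescribes the transitions. Verbeken, Vagenende, Guerry, Algaba and Ginis [1] characterized the nonreal spectral region of the directed 4-cycle with loops, addressing a conjecture of Ran and Teng [2]. Exact regions followed for longer cycles [9] and for a family with two random states [10].

These results start from an explicit characteristic equation, which a general zero pattern does not offer. They leave open whether a different pattern could reach the same eigenvalues more economically. The construction in [1] uses one loop on the left boundary and four loops on the right boundary. Could many overlapping cycles do the work of a few disjoint ones?

We show that they cannot. For each nonreal point of the Karpelevich region, we determine the least number of disjoint cycles in a realizing matrix of the given order. The lower bound holds for every zero pattern, however dense, and sparse matrices attain it.

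Section 2 reviews the setting and earlier work. Section 3 states the theorem and works out order four, and Section 4 discusses consequences and limitations. The full proof is in the Appendix.

## 2 Mathematical Background

### 2.1 The Karpelevich Region

Stochastic always means row-stochastic. Let $n\ge3$, and let $K_n$ be the set of eigenvalues of $n\times n$ stochastic matrices. Write $\lambda=\rho e^{i\theta}$, and suppose that $e^{i\theta}$ is not a root of unity of order at most $n$. After conjugating $\lambda$ if necessary, we have

$$\frac pq<\frac{\theta}{2\pi}<\frac rs,\qquad q<s,$$

where $p/q$ and $r/s$ are consecutive reduced fractions in $[0,1]$ with denominators at most $n$. They satisfy $qr-ps=1$ and $q+s>n$. In particular, $s\ge3$ and $2s>n$. Put

$$\alpha=q\theta-2\pi p,\qquad \beta=2\pi r-s\theta,\qquad d=\lfloor n/q\rfloor .$$

Both angles are positive, and $s\alpha+q\beta=2\pi$.

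For an integer $j\ge1$ with $\alpha+\beta/j<\pi$, let $\rho_j(\theta)$ be the unique solution in $(0,1)$ of

$$\rho^{s/j}\sin\alpha+\rho^{q}\sin(\beta/j)=\sin(\alpha+\beta/j).\tag{1}$$

The angle condition always holds for $j\ge2$. If it fails for $j=1$, set $\rho_1(\theta)=0$.

We use Karpelevich's theorem in its radial form ([5, Theorem 1.2]; see also [13, Theorem 1.1]):

$$\rho e^{i\theta}\in K_n\quad\Longleftrightarrow\quad \rho\le\rho_d(\theta).\tag{2}$$

### 2.2 The 4-Cycle Region

Ran and Teng [2] introduced

$$R=\{a+ib\in K_4:\ a>0,\ G(a,b)>0\},\qquad G(a,b)=(b^2+a^2+a)^2+2a^2-b^2 .$$

Up to boundary points, the nonreal part of $R$ is the nonreal spectral region of the 4-cycle with loops [1]. The proof in [1] uses the trigonometric method of Dmitriev and Dynkin. It parametrizes the factors of the characteristic equation by their arguments and exploits the convexity of their log-moduli.

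### 2.3 Other Restricted Patterns

Kirkland [6] determined the eigenvalue region of stochastic Leslie matrices. This also covers matrices without two disjoint cycles, which have the same characteristic polynomials. Verbeken and Ginis [10] treated one family with two random rows, and they note that their result does not classify all such chains.

At the boundary of $K_n$, Kirkland and Šmigoc [8] described the sparsest realizations of the boundary polynomials. Verbeken and Ginis [12] proved rigidity of the characteristic polynomial there, and bounded the directions in which eigenvalues can approach a root of unity.

The proofs of Karpelevich's theorem in [4, 11, 13] pass to a matrix whose rows use neighbouring vertices of an invariant polygon. This changes the zero pattern and can create disjoint cycles, so it does not respect the constraint studied here.

### 2.4 Contribution

To our knowledge, the necessary condition in the theorem below is new for $2\le k<d$. Its proof uses several earlier ideas:

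- The convex function comes from the trigonometric method [1, 3, 11].
- Varying the determinant outside the class of matrices follows [13], where this is done for cycles drawn on a torus.
- The positivity lemma is standard for independence polynomials [14, 15].
- Induction on ratios in an invariant domain is the method of Weitz [16] and Peters and Regts [17]. Our weight shifting is in the spirit of Motzkin and Straus [18].

The realizing matrices are variants of known constructions [6, 7, 11, 12].

## 3 Counting Disjoint Cycles

### 3.1 Stating the Theorem

The digraph of $A$ has an arc $i\to j$ whenever $A_{ij}>0$. A *cycle* is a simple directed cycle, possibly a loop. Two cycles *meet* if they share a state, and are *disjoint* otherwise.

Let $\kappa(A)$ be the largest number of pairwise disjoint cycles that all meet a single cycle. If $A$ has no $k+1$ disjoint cycles, then $\kappa(A)\le k$.

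**Theorem (Spectral region with a bounded number of disjoint cycles).** *Let $n\ge3$ and $k\ge1$. Let $\lambda=\rho e^{i\theta}$ be nonreal, with $e^{i\theta}$ not a root of unity of order at most $n$, and use the notation of Section 2.1. If $\lambda$ is an eigenvalue of an $n\times n$ stochastic matrix $A$ with $\kappa(A)\le k$, then*

$$\rho\le\rho_{\min(k,d)}(\theta).\tag{3}$$

*Conversely, if (3) holds, then $\lambda$ is an eigenvalue of an $n\times n$ stochastic matrix in which some set of at most $k$ states meets every cycle. In particular, this matrix has no $k+1$ disjoint cycles.*

*Moreover:*

- *the radii satisfy $\rho_1(\theta)<\rho_2(\theta)<\cdots$;*
- *if $\rho_{j-1}(\theta)<\rho\le\rho_j(\theta)$ with $2\le j\le d$, then the least number of nonzero entries in an $n\times n$ stochastic matrix with eigenvalue $\lambda$ is $n+j$;*
- *on the excluded rays, every nonreal point of the closed unit disc is an eigenvalue of an $n\times n$ stochastic matrix in which one state meets every cycle.*

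### 3.2 Outline of the Proof

The determinant $\det(I-zA)$ is a signed sum over families of disjoint cycles. We treat the cycle weights as independent variables. If three cycles meet pairwise, we can shift weight among them until one disappears, while keeping the zero at $1/\lambda$.

When no such triple remains, the cycles that meet a given cycle are pairwise disjoint, so there are at most $k$ of them. Deleting cycles one at a time then gives a recursion with at most $k$ factors in each step. If $\rho>\rho_k(\theta)$, all these factors stay in a fixed wedge of the complex plane, and this rules out the zero.

### 3.3 Back to Order Four

Let $n=4$ and $\lambda=a+ib$ with $a,b>0$. Here $q=1$, $s=d=4$, $\alpha=\theta$ and $\beta=2\pi-4\theta$. Condition (3) becomes:

| At most $k$ disjoint cycles | Exact condition on $\lambda$ |
|---|---|
| $k=1$ | $G(a,b)\le0$ |
| $k=2$ | $(a+1)^2+b^2\le2$ |
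| $k=3$ | $\rho^{4/3}\sin\theta+\rho\sin\frac{2\pi-4\theta}{3}\le\sin\frac{2\pi-\theta}{3}$ |
| $k=4$ | $a+b\le1$ |

The last three rows follow by substitution in (1). For the first, the factorization in [1] gives

$$\rho^3\left(\rho^4\sin\theta-\rho\sin4\theta+\sin3\theta\right)=b\,|\lambda-1|^2\,G(a,b).$$

Also, $G\le0$ implies $b^2>3a^2$, which is the condition $\alpha+\beta<\pi$.

The quartic $G$ therefore has a meaning for all patterns of order four. A nonreal point of $K_4$ with positive real part lies in $R$ exactly when every realizing matrix has two disjoint cycles. Beyond the third curve, the four loops and eight nonzero entries used in [1] are all necessary.

## 4 Discussion

### 4.1 What the Theorem Implies

**Dense patterns gain nothing.** Allow all entries above the diagonal and all entries in the first $k$ columns. This pattern has more than $n^2/2$ entries, and every cycle visits one of the first $k$ states. By the theorem and its constructions, each of its nonreal eigenvalues already occurs in order $n$ with at most $n+\max(k,2)$ nonzero entries.

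**Slow decay needs many disjoint cycles.** Suppose $\alpha+\beta/k<\pi$ and $0<\rho\le\rho_k(\theta)$. Apply $1-\rho^x\le x\log(1/\rho)$ and $\sin u\le u$ to (1), and use $s\alpha+q\beta=2\pi$. This gives

$$\log\frac1\rho\ \ge\ \frac{2k}{\pi}\,\sin\frac{\alpha}{2}\,\sin\frac{\beta}{2k}\,\sin\Big(\frac\alpha2+\frac{\beta}{2k}\Big).$$

For example, a nonzero eigenvalue of argument $\pi/n$ in order $n$ forces

$$\kappa(A)\ge \frac{2}{\pi n\log(1/\rho)} .$$

### 4.2 Limitations

1. **Scope:** The theorem describes the union over all patterns with a given bound. The region of an individual pattern can be smaller.
2. **External input:** We prove $\rho\le\rho_k(\theta)$ directly for every $k$. For $k>d$, the stronger bound $\rho\le\rho_d(\theta)$ is Karpelevich's theorem, which we cite.
3. **Cycle lengths:** We do not determine the lengths of the disjoint cycles that an eigenvalue forces.

## Appendix: Proof of the Theorem

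Throughout, $\operatorname{Arg}$ and $\operatorname{Log}$ denote principal values. Steps 1–3 concern any $\lambda=\rho e^{i\theta}$ as in Section 2.1 with $0<\rho<1$.

### 1) The line through $1$ and $\lambda^q$

Put $\nu=\lambda^q=\rho^qe^{i\alpha}$ and $M=\operatorname{Arg}(\nu-1)$. Since $0<\alpha<\pi$ and $|\nu|<1$, we have $\max(\alpha,\pi/2)<M<\pi$. The real-linear function

$$h(z)=\frac{\operatorname{Im}(e^{iM}\bar z)}{\sin M}$$

satisfies $h(1)=h(\nu)=1$ and $h(e^{iu})=\sin(M-u)/\sin M$. Define

$$F(u)=\log\sin M-\log\sin(M-u),\qquad M-\pi<u<M,$$

and set $F(u)=+\infty$ for $u\ge M$. The line $h=1$ consists of the points $e^{F(u)+iu}$ with $M-\pi<u<M$. Hence $F(0)=0$ and $F(\alpha)=q\log\rho$. The derivative $F'(u)=\cot(M-u)$ is strictly increasing on this interval, so $F$ is strictly convex there.

We will use two facts:

$$h(z)\ge1\ \Longrightarrow\ M-\pi<\operatorname{Arg}z<M\ \text{ and }\ \log|z|\ge F(\operatorname{Arg}z),\tag{4}$$

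$$h(\nu z)\ge1\ \Longrightarrow\ \operatorname{Log}(\nu z)=\operatorname{Log}\nu+\operatorname{Log}z.\tag{5}$$

The last inequality in (4) is strict when $h(z)>1$. Statement (5) holds because $\operatorname{Arg}(\nu z)-\alpha$ lies in $(M-\pi-\alpha,\,M-\alpha)\subset(-\pi,\pi)$.

**Lemma 1 (Radial equation).** *Let $\Phi_j=j\big(F(\alpha+\beta/j)-F(\alpha)\big)$. Then $\rho\le\rho_j(\theta)$ if and only if $\Phi_j\le-s\log\rho$. Equality in one condition is equivalent to equality in the other.*

*Proof.* Put $u=\alpha+\beta/j$. If $u\ge\pi$, both conditions fail. If $u<\pi$, the condition on $\Phi_j$ is equivalent to $h(e^{iu})\ge\rho^{s/j-q}$. This includes the case $M\le u<\pi$, where both of these fail. For all real $u$,

$$h(e^{iu})=\frac{\rho^{-q}\sin u-\sin(u-\alpha)}{\sin\alpha},$$

because both sides are linear combinations of $\sin u$ and $\cos u$ that agree at $0$ and $\alpha$. The condition therefore says that the left side of (1) is at most the right side. That left side is strictly increasing in $\rho$. ∎

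By strict convexity, $\Phi_{j+1}<\Phi_j$ whenever $\Phi_j$ is finite. Taking $\rho=\rho_j(\theta)>0$ in Lemma 1 gives $\rho_j(\theta)<\rho_{j+1}(\theta)$. If $\rho_1(\theta)=0$, then $\rho_1(\theta)<\rho_2(\theta)$ is immediate. This proves the first additional assertion of the theorem.

### 2) Two tangent inequalities

Put

$$Q=q\log\rho+i\alpha=\operatorname{Log}\nu,\qquad S=-s\log\rho+i\beta .$$

Thus $e^S=\lambda^{-s}$.

**Lemma 2.** *Suppose $\rho>\rho_k(\theta)$. There are real-linear functions $\varphi,\psi:\mathbb C\to\mathbb R$ and a number $\varepsilon\ge0$ with the following properties.*

*(a) If $h(z)\ge1$, then $\varphi(\operatorname{Log}z)\ge0$ and $\psi(\operatorname{Log}z)\ge\psi(Q)-\varepsilon$. Both inequalities are strict if $h(z)>1$.*

*(b) We have $\varphi(Q)\ge0$, $\varphi(S)\ge0$, $\psi(Q)\le0$ and $\psi(S)\le-k\varepsilon$.*

*Proof.* For a number $v\in(\alpha,M)$ to be chosen, set

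$$\varphi(x+iu)=x-F'(0)u,\qquad \psi(x+iu)=x-F'(v)u,$$

$$\varepsilon=F(\alpha)-F(v)+(v-\alpha)F'(v).$$

Convexity gives $\varepsilon\ge0$. The graph of $F$ lies above its tangents at $0$ and $v$, and $F(v)-vF'(v)=\psi(Q)-\varepsilon$. Together with (4), this proves (a).

Taking $z=\nu$ in (a) gives $\varphi(Q)\ge0$. Since $F'(0)=\cot M<0$, we have $\varphi(S)>0$. Convexity also gives $F(\alpha)\le\alpha F'(v)$, which says $\psi(Q)\le0$. Finally,

$$\psi(S)+k\varepsilon=-s\log\rho-k\big(F(v)-F(\alpha)\big)-\big(\beta-k(v-\alpha)\big)F'(v).$$

If $\alpha+\beta/k<M$, choose $v=\alpha+\beta/k$. The right side is then $-s\log\rho-\Phi_k$, which is negative by Lemma 1.

Otherwise, $\beta-k(v-\alpha)>0$ for every $v<M$. As $v\uparrow M$, both $F(v)$ and $F'(v)$ tend to $+\infty$, so any $v$ close enough to $M$ works. ∎

### 3) Products of points in a wedge

Define the wedge

$$W=\{z\in\mathbb C:\ h(z)\ge1,\ h(\nu z)\ge1\}.$$

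**Lemma 3 (Product estimate).** *Suppose $\rho>\rho_k(\theta)$. Let $1\le\ell\le n$ and $0\le j\le k-1$ be integers, let $\xi_1,\dots,\xi_j\in W$, and put*

$$\zeta=\frac{\lambda^{-\ell}}{\xi_1\cdots\xi_j}.$$

*Then $h(\nu\zeta)\le1$. If $\ell\ne s$, then also $h(\zeta)\le1$.*

*Proof.* Suppose that a conclusion fails. Then $h(\nu^{1-\delta}\zeta)>1$, where either $\delta=0$, or $\delta=1$ and $\ell\ne s$. Put

$$L=\operatorname{Log}\zeta+\sum_{m=1}^j\operatorname{Log}\xi_m .$$

Apply Lemma 2(a) to $\xi_m$ and to $\nu\xi_m$, using (5). This gives $\varphi(\operatorname{Log}\xi_m)\ge0$ and $\psi(\operatorname{Log}\xi_m)\ge-\varepsilon$. Applying it to $\nu^{1-\delta}\zeta$ gives

$$\varphi(\operatorname{Log}\zeta)>-(1-\delta)\varphi(Q),\qquad \psi(\operatorname{Log}\zeta)>\delta\,\psi(Q)-\varepsilon .$$

Summing, we obtain

$$\varphi(L)>-\varphi(Q),\qquad \psi(L)>\delta\,\psi(Q)-k\varepsilon.\tag{6}$$

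On the other hand, $e^L=\lambda^{-\ell}$, so $L=-\ell\log\rho+i(2\pi N-\ell\theta)$ for some integer $N$. Since $qr-ps=1$, there are integers $x,y$ with $(\ell,N)=x(s,r)-y(q,p)$. Then

$$L=xS+yQ,\qquad \ell=xs-yq .$$

*Case 1: $x\le0$.* Since $\ell\ge1$, we have $y\le-1$. Lemma 2(b) gives $\varphi(L)\le-\varphi(Q)$, contradicting (6).

*Case 2: $x\ge1$.* Since $\ell\le n<q+s$, we have $y\ge0$. If $y=0$, then $\ell=s$, because $2s>n$. Hence $y\ge\delta$. Lemma 2(b) gives $\psi(L)\le-k\varepsilon+\delta\,\psi(Q)$, again contradicting (6). ∎

### 4) The determinant as a polynomial in the cycle weights

Steps 4–7 prove that $\kappa(A)\le k$ implies $\rho\le\rho_k(\theta)$. Together with (2), this gives (3).

Suppose instead that $\rho>\rho_k(\theta)$. Multiply $A$ and $\lambda$ by a number slightly below $1$, and keep their names. The digraph is unchanged, $A$ now has spectral radius less than $1$, and $\rho_k(\theta)<\rho<1$.

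Let $\mathcal C$ be the set of cycles of $A$. Write $|C|$ for the length of a cycle $C$, and $N[C]$ for the set of cycles that meet $C$, including $C$ itself. For nonnegative weights $w=(w_C)$ and $U\subseteq\mathcal C$, define

$$D_U(z)=\sum_{I}\ \prod_{C\in I}\big(-w_Cz^{|C|}\big).$$

Here $I$ runs over all families of pairwise disjoint cycles in $U$, including the empty family. When $w_C$ is the product of the entries of $A$ along $C$, the permutation expansion of the determinant shows that $D_{\mathcal C}(z)=\det(I_n-zA)$.

Suppose that the cycles in $\mathcal K\subseteq U$ meet pairwise. A disjoint family contains at most one of them, so

$$D_U(z)=D_{U\setminus\mathcal K}(z)-\sum_{C\in\mathcal K}w_Cz^{|C|}D_{U\setminus N[C]}(z).\tag{7}$$

Call $w$ *admissible* if $D_U(1)>0$ for every $U\subseteq\mathcal C$.

**Lemma 4 (Positivity).** *Suppose that a continuous path of nonnegative weight vectors starts at an admissible vector, and that $D_{\mathcal C}(1)\ne0$ along the path. Then every vector on the path is admissible.*

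*Proof.* Otherwise, consider the first vector that is not admissible. There, all $D_U(1)$ are nonnegative and at least one is zero. By (7) with $|\mathcal K|=1$, adding a cycle to $U$ cannot increase $D_U(1)$. Hence $D_{\mathcal C}(1)=0$, a contradiction. ∎

Apply Lemma 4 to the cycle weights of $tA$ for $0\le t\le1$. Since $\det(I_n-tA)\ne0$, the cycle weights of $A$ are admissible. They also satisfy $D_{\mathcal C}(1/\lambda)=0$.

### 5) Removing triples of cycles that meet pairwise

Among all admissible weight vectors with $D_{\mathcal C}(1/\lambda)=0$, choose one with the fewest nonzero coordinates. It need not come from a matrix. Discard the cycles of weight zero, and again call the remaining set $\mathcal C$. This set is nonempty, because $D_\varnothing=1$.

Setting weights to zero preserves admissibility. Minimality therefore gives

$$D_U(1/\lambda)\ne0\qquad\text{for every }U\subsetneq\mathcal C.\tag{8}$$

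Call two distinct cycles of $\mathcal C$ *neighbours* if they meet.

**Lemma 5 (Degree bound).** *Every cycle in $\mathcal C$ has at most $k$ neighbours.*

*Proof.* Suppose that three distinct cycles $C_1,C_2,C_3\in\mathcal C$ meet pairwise. By (7), $D_{\mathcal C}(z)$ is jointly affine in their three weights. Keeping $D_{\mathcal C}(1/\lambda)$ fixed imposes two real linear conditions. So there is a nonzero direction $(g_1,g_2,g_3)\in\mathbb R^3$ along which this value remains zero.

Along that direction, $D_{\mathcal C}(1)$ changes at the constant rate

$$-\sum_{m=1}^3g_m\,D_{\mathcal C\setminus N[C_m]}(1).$$

Reverse the direction if necessary, so that the rate is nonnegative. The three values $D_{\mathcal C\setminus N[C_m]}(1)$ are positive, so some $g_m$ is negative.

Move in this direction until a weight first becomes zero. The value $D_{\mathcal C}(1)$ stays positive, so the final vector is admissible by Lemma 4. This contradicts minimality.

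The neighbours of any $C\in\mathcal C$ are therefore pairwise disjoint. They are cycles of $A$ that meet $C$, so there are at most $\kappa(A)\le k$ of them. ∎

### 6) The ratios stay in the wedge

Put $Z_U=D_U(1/\lambda)/D_U(1)$. Let $\mathcal K\subseteq U$ be a nonempty set of cycles that meet pairwise. By (8), we may divide (7) at $z=1/\lambda$ by $D_{U\setminus\mathcal K}(1/\lambda)$. This yields

$$1=t_0\,\frac{Z_U}{Z_{U\setminus\mathcal K}}+\sum_{C\in\mathcal K}t_C\,\zeta_C,\qquad \zeta_C=\lambda^{-|C|}\,\frac{Z_{U\setminus N[C]}}{Z_{U\setminus\mathcal K}},\tag{9}$$

where

$$t_0=\frac{D_U(1)}{D_{U\setminus\mathcal K}(1)},\qquad t_C=\frac{w_C\,D_{U\setminus N[C]}(1)}{D_{U\setminus\mathcal K}(1)} .$$

These coefficients are positive. By (7) at $z=1$, their sum is $1$.

Fix $C\in\mathcal K$, and list its neighbours in $U\setminus\mathcal K$ as $C_1,\dots,C_j$. Put $U_0=U\setminus\mathcal K$ and $U_m=U_{m-1}\setminus\{C_m\}$. Then $U_j=U\setminus N[C]$, and telescoping gives

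$$\zeta_C=\frac{\lambda^{-|C|}}{\xi_1\cdots\xi_j},\qquad \xi_m=\frac{Z_{U_{m-1}}}{Z_{U_{m-1}\setminus\{C_m\}}}.\tag{10}$$

Each $C_m$ has at most $k-1$ neighbours in $U_{m-1}$, because its neighbour $C$ has been removed.

**Lemma 6 (Invariant wedge).** *Suppose that $U\subseteq\mathcal C$ contains no cycle of length $s$, and that $C\in U$ has at most $k-1$ neighbours in $U$. Then $Z_U/Z_{U\setminus\{C\}}\in W$.*

*Proof.* We use induction on $|U|$, taking $\mathcal K=\{C\}$. There are at most $k-1$ factors $\xi_m$ in (10), and none if $|U|=1$. Each lies in $W$ by the induction hypothesis. Since $|C|\ne s$, Lemma 3 gives $h(\zeta_C)\le1$ and $h(\nu\zeta_C)\le1$.

Write $\xi=Z_U/Z_{U\setminus\{C\}}$. Equation (9) reads $1=t_0\xi+t_C\zeta_C$. Since $h(1)=h(\nu)=1$, we get

$$1=t_0\,h(\xi)+t_C\,h(\zeta_C),\qquad 1=t_0\,h(\nu\xi)+t_C\,h(\nu\zeta_C).$$

As $t_0+t_C=1$ and $t_0>0$, it follows that $h(\xi)\ge1$ and $h(\nu\xi)\ge1$. ∎

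### 7) Necessity

Let $\mathcal K$ be the set of cycles of length $s$ in $\mathcal C$. These meet pairwise, because $2s>n$. If there are none, let $\mathcal K$ consist of any one cycle of $\mathcal C$.

Apply (9) with $U=\mathcal C$. Since $Z_{\mathcal C}=0$, we have

$$1=\sum_{C\in\mathcal K}t_C\,\zeta_C,\qquad \sum_{C\in\mathcal K}t_C<1.$$

The set $\mathcal C\setminus\mathcal K$ contains no cycle of length $s$. By Lemma 6, all factors $\xi_m$ in (10) lie in $W$.

*Case 1: every $C\in\mathcal K$ has at most $k-1$ neighbours outside $\mathcal K$.* Lemma 3 gives $h(\nu\zeta_C)\le1$ for each such $C$. This leads to the contradiction

$$1=h(\nu)=\sum_{C\in\mathcal K}t_C\,h(\nu\zeta_C)<1.$$

*Case 2: some $C\in\mathcal K$ has $k$ neighbours outside $\mathcal K$.* Lemma 5 forces $\mathcal K=\{C\}$, so $\zeta_C=1/t_C>1$. By (10),

$$\zeta:=\frac{\lambda^{-|C|}}{\xi_1\cdots\xi_{k-1}}=\frac{\xi_k}{t_C}.$$

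Thus $h(\nu\zeta)\ge1/t_C>1$, contradicting Lemma 3.

Both cases are impossible, which proves (3).

### 8) Attainment with one state meeting every cycle

We now turn to the constructions, with $\lambda$ the point to be realized. It suffices to build a matrix of order at most $n$. Additional states can move to an existing state with probability one. This keeps the eigenvalue, creates no cycle, and adds one nonzero entry per state.

Suppose that $\lambda$ is nonreal and that, for some $1\le\ell\le n$,

$$\lambda^\ell\in P:=\operatorname{conv}\{0,1,\lambda,\dots,\lambda^{\ell-1}\}.\tag{11}$$

Then $\lambda P\subseteq P$, so $P$ contains every nonnegative power of $\lambda$. Successive powers turn through a fixed nonzero angle of absolute value less than $\pi$. They therefore enter every open half-plane bounded by a line through $0$. Hence $0$ is interior to $P$ and can be omitted from the generating set.

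By Carathéodory's theorem, $\lambda^\ell$ is a convex combination of at most three of $1,\dots,\lambda^{\ell-1}$. Use these coefficients as the last row of an $\ell\times\ell$ matrix, and let every other state move to the next state. This stochastic matrix has eigenvector $(1,\lambda,\dots,\lambda^{\ell-1})^\top$ with eigenvalue $\lambda$. Its last state meets every cycle.

If $e^{i\theta}$ is a root of unity of order $\ell\le n$ and $0<\rho\le1$, then $\lambda^\ell\in(0,1]$, so (11) holds. This proves the assertion about the excluded rays.

On any other ray, suppose $0<\rho\le\rho_1(\theta)$. By Lemma 1, $\alpha+\beta<M$, and the point $y=e^{F(\alpha+\beta)+i(\alpha+\beta)}$ lies on the segment from $0$ to $e^{Q+S}=\lambda^{q-s}$. Also, $\nu$ lies on the segment from $1$ to $y$. Hence $\lambda^q\in\operatorname{conv}\{0,1,\lambda^{q-s}\}$. Multiplying by $\lambda^{s-q}$ gives (11) with $\ell=s$.

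### 9) Attainment of the remaining points

Assume (3), and let $j\le\min(k,d)$ be the least index with $\rho\le\rho_j(\theta)$. By Step 8, we may assume $j\ge2$. Lemma 1 gives

$$\Phi_j\le-s\log\rho<\Phi_{j-1}.$$

For $0\le t\le\beta/j$, put

$$u_1=\dots=u_{j-1}=\alpha+\frac{\beta-t}{j-1},\qquad u_j=\alpha+t .$$

The sum $\sum_m\big(F(u_m)-F(\alpha)\big)$ is a continuous function of $t$ with values in $(-\infty,+\infty]$. Its values at the endpoints are $\Phi_{j-1}$ and $\Phi_j$. Choose $t$ at which it equals $-s\log\rho$.

For this choice, every $u_m$ lies in $[\alpha,M)$. The points $y_m=e^{F(u_m)+iu_m}$ therefore satisfy

$$\lambda^q=(1-\tau_m)+\tau_my_m\quad\text{for some }\tau_m\in(0,1],$$

and their product is $e^{jQ+S}=\lambda^{jq-s}$. Set $x_1=1$ and $x_{m+1}=y_mx_m$. Then $x_{j+1}=\lambda^{jq-s}$ and

$$\lambda^qx_m=(1-\tau_m)x_m+\tau_mx_{m+1}\qquad(1\le m\le j).\tag{12}$$

Create $j$ chains of states, with the $m$-th chain carrying the values $x_m,\lambda x_m,\dots,\lambda^{q-1}x_m$. If $jq<s$, put states with values $\lambda^{jq-s},\dots,\lambda^{-1}$ at the front of the first chain. If $jq\ge s$, then $0\le jq-s\le n-s<q$. In both cases, some state of the first chain carries $x_{j+1}$. The number of states is $\max(jq,s)\le n$.

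Inside a chain, move to the next state with probability one. From the end of chain $m$, move to the states carrying $x_m$ and $x_{m+1}$ with probabilities $1-\tau_m$ and $\tau_m$. By (12), the values form an eigenvector with eigenvalue $\lambda$. Every cycle passes through one of the $j$ chain ends, which proves the converse.

### 10) The number of nonzero entries

Let $\rho_{j-1}(\theta)<\rho\le\rho_j(\theta)$ with $2\le j\le d$. The matrix of Step 9, enlarged to order $n$, has at most $n+j$ nonzero entries.

By (3), any realizing matrix $A$ of order $n$ has $\kappa(A)\ge j$. Take $j$ disjoint cycles that all meet a cycle $C$. Since $j\ge2$, none of them equals $C$. Each contains a state with at least two outgoing arcs, since otherwise $C$ would have to follow that cycle and coincide with it. So $A$ has at least $j$ rows with two or more nonzero entries, and hence at least $n+j$ nonzero entries. ∎
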